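\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Two Qubits per Layer:\\ The Cost of the Permanent of Block Factorizable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of $L$ block diagonal matrices with blocks of size at most $2$ has bandwidth $L$, so its permanent can be computed in time $4^L$ times a polynomial. We ask whether the factorization is worth more than the band, and show that for the base of the exponential it is not. The amplitude of any circuit on $n$ qubits can be written, in polynomial time, as the permanent of a product of $n/2+o(n)$ such factors, which may be singular. Conversely, $L$ factors are simulated by $2L+2$ qubits. Hence the optimal base for computing these permanents exactly is the square of the optimal base for exact quantum circuit amplitudes. It is the same for unitary factors, arbitrary factors and general banded matrices, and it equals $4$ if the primal pathwidth SETH holds. Without any hypothesis, we show that the matrix product state of Temme and Wocjan needs bond dimension $\Omega(4^L/L^{3/2})$ for almost every unitary brickwork on at least $2L$ modes, and that rank $2^{2L-O(L^{1/3})}$ can persist over arbitrarily long distances.
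\end{abstract}

\section{Introduction}

The permanent
\[
\per(A)=\sum_{\pi\in S_N}A_{1,\pi(1)}\cdots A_{N,\pi(N)}
\]
of a matrix $A\in M_{N\times N}(\C)$ is \#P-hard to compute \cite{Valiant79}. Ryser's formula evaluates it with $O(N2^N)$ operations \cite{Ryser63}, and the base $2$ was lowered only recently \cite{Curticapean26}. For a structured class of matrices one can likewise ask for the best base, now with the parameter of the class in the exponent.

We study this question for the block factorizable matrices of Temme and Wocjan \cite{TW12}. Call a block diagonal matrix with blocks of size $1$ or $2$ a \emph{layer}, and say that $A$ has \emph{depth} $L$ if it is given as a product of $L$ layers. When the layers are unitary, $\per(A)$ is the amplitude for one photon to enter and one to leave each mode of a nearest-neighbor interferometer. Temme and Wocjan used matrix product states to compute $\per(A)$ with $O(N2^{3L^2})$ operations.

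We first recall the later algorithms. A matrix of depth $L$ has bandwidth $L$, meaning that $A_{ij}=0$ for $|i-j|>L$. Cifuentes and Parrilo \cite{CP16} compute the permanent of every matrix of bandwidth $L$ with $N4^LL^{O(1)}$ operations; see also \cite{LM19}. Their method underlies the simulations of shallow boson sampling in \cite{OLFJ22,NG24}. It uses the factorization only through the resulting pattern of zeros.

There are good reasons to expect more from the factorization. In a brickwork of depth $L$, about $L/2$ blocks straddle a given cut. The off-diagonal corners of $A$ therefore have rank at most about $L/2$, half of what the band allows. A brickwork of qubit gates has bond dimension $O(2^L)$. Moreover, every $N\times N$ unitary has depth $N+O(1)$ \cite{Clements16}, and at that depth Ryser's formula costs about $2^L$. All of this points to the base $2$.

The known hardness results do not exclude this. Amplitudes of qubit circuits are encoded in permanents in \cite{Rudolph09,Aaronson11,GS18}, but without a sharp bound on the nearest-neighbor depth. Brod \cite{Brod15} reaches constant depth by coupling distant modes. The closest result to ours is that of Curticapean and Marx \cite{CM16}, who showed that base $2$ is optimal for counting perfect matchings by treewidth under the counting version of the strong exponential time hypothesis (SETH). In reductions of that kind a wire carries one bit, and only about $L$ wires cross a cut of a brickwork.

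We show that a wire can carry two qubits, asymptotically, because photons may share a mode.

\bigskip
\noindent{\bf Main result:}
Let all inputs have entries in $\mathbb{Q}(\im)$. From a circuit on $n$ qubits one can compute, in polynomial time, a product of
\[
L\le \frac n2+O\Big(\frac{n\log\log n}{\log n}\Big)
\]
possibly singular layers whose permanent is the amplitude of the circuit. The optimal base for exact permanents of depth $L$ is the square of the optimal base for exact amplitudes on $n$ qubits. It does not change if the layers are required to be unitary, or if all matrices of bandwidth $L$ are admitted.

\bigskip
These statements, Theorems~\ref{thm:main} and~\ref{thm:bases}, are unconditional. They imply that no algorithm with running time $(4-\varepsilon)^L$ times a polynomial exists if Lampis's \emph{primal pathwidth SETH} holds \cite{Lampis25}. This hypothesis says that for no $\varepsilon>0$ can 3-SAT be decided in time $(2-\varepsilon)^p$ times a polynomial, given a path decomposition of width $p$ of the primal graph. We do not use the original SETH, which was refuted in 2026 together with ETH; see the accounts in \cite{ALSX26,KPSXZ26}. To our knowledge the pathwidth version remains open.

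We also prove two lower bounds that need no hypothesis. For almost every unitary brickwork on at least $2L$ modes, the state constructed in \cite{TW12} has bond dimension between the Catalan number $\frac1{L+2}\binom{2L+2}{L+1}$ and $4^L$ (Theorem~\ref{thm:catalan}). For suitable orthogonal layers, the transfer matrix across an arbitrarily long stretch has rank at least $2^{2L-O(L^{1/3})}$ (Theorem~\ref{thm:long}).

The reduction reads the interferometer sideways, so that its spatial direction becomes the time of the simulated circuit. This viewpoint is familiar for shallow qubit circuits \cite{Napp22}. The main new ingredient is a register that stores $\binom{2k}{k}$ states on $2k+2$ wires. It scrambles its content at every step, but it does so invertibly, and we compensate whenever a gate is applied.

\section{Permanent as a product of transfer matrices}

\subsection{Notation and small blocks}

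We write $[n]=\{1,\ldots,n\}$, and $A[Z,W]$ for the submatrix with rows $Z$ and columns $W$. A non-square matrix has permanent $0$ and the empty matrix has permanent $1$. Rows are inputs, so all matrices act on row vectors from the right. A \emph{brickwork} is a product of layers in which layer $\ell$ has a $2\times2$ block at $(p,p+1)$ for every $p\equiv\ell\pmod 2$ with $1\le p<N$, and in which the $1\times 1$ blocks equal $1$.

\begin{definition}
A circuit on $n$ qubits is a sequence $G_1,\ldots,G_m$ of $4\times4$ matrices, not necessarily unitary, each acting on some pair of the qubits. Its amplitude is $\langle0\cdots0|G_1\cdots G_m|0\cdots0\rangle$.
\end{definition}

The identities below hold over $\C$. In statements about running time, entries lie in $\mathbb{Q}(\im)$, we count bit operations, and $n$ is written in unary.

\begin{lemma}\label{lem:small}
A block diagonal matrix with blocks of size at most $b$ is a product of $O(b^3)$ layers, which can be found in polynomial time.
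\end{lemma}

\begin{proof}
Gaussian elimination writes each block as a product of one diagonal matrix and $O(b^2)$ elementary matrices. An elementary matrix involves two coordinates, and conjugation by at most $b$ adjacent transpositions makes them neighbors. The blocks are treated in parallel.
\end{proof}

\subsection{A brickwork of swaps and the corresponding transfer matrices}

Fix $D\ge1$ and $T\ge2$, and put $N=2DT+D$. Divide the rows into consecutive intervals $\cR_1,\ldots,\cR_T$ of length $2D$, followed by $\cR_{T+1}$ of length $D$. Divide the columns into $\cC_0$ of length $D$, followed by $\cC_1,\ldots,\cC_T$ of length $2D$. Each interval of length $2D$ is identified with $[2D]$.

Let $\Pi$ be the brickwork of depth $D$ in which every $2\times2$ block is a swap. For $2D\times2D$ matrices $B_t$ and $C_t$, consider
\begin{equation}\label{eq:A}
A=(B_1\oplus\cdots\oplus B_T\oplus\ii_D)\;\Pi\;(\ii_D\oplus C_1\oplus\cdots\oplus C_T).
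\end{equation}
Let $U_t$ and $U'_t$ consist of the odd and the even columns of $B_t$, and let $V_t$ and $V'_t$ consist of the odd and the even rows of $C_t$. We call $X_t=U_tV_t$ the \emph{forward blocks} and $Y_t=U'_{t+1}V'_t$ the \emph{backward blocks}. Their transfer matrices are indexed by the subsets of $[2D]$:
\[
\cT(X)_{Z,W}=\per X[Z,W],\qquad \cT'(Y)_{W,Z}=\per Y[Z^c,W^c].
\]
Finally, put
\begin{equation}\label{eq:Theta}
\Theta=\cT(X_1)\,\cT'(Y_1)\,\cT(X_2)\cdots\cT'(Y_{T-1})\,\cT(X_T).
\end{equation}

\begin{lemma}\label{lem:transfer}
For $Z\subseteq\cR_1$ and $W\subseteq\cC_T$,
\begin{equation}\label{eq:minor}
\Theta_{Z,W}=\per A[Z\cup\cR_2\cup\cdots\cup\cR_T,\;\cC_1\cup\cdots\cup\cC_{T-1}\cup W].
\end{equation}
Moreover,
\begin{equation}\label{eq:full}
\per(A)=\sum_{Z,W}\per U'_1[Z^c,[D]]\;\Theta_{Z,W}\;\per V'_T[[D],W^c].
\end{equation}
\end{lemma}

\begin{proof}
In $\Pi$, a wire that starts at an odd position moves one step to the right in each layer until it meets the boundary. A wire that starts at an even position moves to the left. Thus $\Pi$ maps the odd members of $\cR_t$, in order, to the odd members of $\cC_t$ for $1\le t\le T$. It maps the even members of $\cR_{t+1}$, in order, to the even members of $\cC_t$ for $1\le t<T$.

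The remaining rows are the even members of $\cR_1$ and all of $\cR_{T+1}$. The remaining columns are $\cC_0$ and the even members of $\cC_T$. No wire moves farther than $D$, so $\cR_1$ cannot reach $\cC_T$. Hence the even members of $\cR_1$ go to $\cC_0$, and $\cR_{T+1}$ goes to the even members of $\cC_T$.

It follows that $A[\cR_t,\cC_t]=X_t$ for $1\le t\le T$ and $A[\cR_{t+1},\cC_t]=Y_t$ for $1\le t<T$. The block $A[\cR_1,\cC_0]$ is $U'_1$ up to the order of its columns, and $A[\cR_{T+1},\cC_T]$ is $V'_T$ up to the order of its rows. All other blocks vanish. Now group the terms of either permanent according to the sets $Z_t\subseteq\cR_t$ of rows matched into $\cC_t$ and their images $W_t\subseteq \cC_t$. The rows $Z_{t+1}^c$ must then be matched to the columns $W_t^c$. Summing over these sets gives both formulas.
\end{proof}

Each forward and backward block passes through only half of the wires. For blocks that are local, this is the only constraint.

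\begin{cor}\label{cor:half}
Call a $2D\times 2D$ matrix \emph{thin} for a partition of $[2D]$ into intervals of even length if it is block diagonal for that partition and each block has rank at most half its size. Suppose that
\begin{enumerate}
\item each of $X_1,\ldots,X_T$ is thin for some partition with intervals of length at most $b$;
\item $Y$ is thin for a partition that refines all of these;
\item $Z_0$ contains exactly half of each interval of this last partition.
\end{enumerate}
Define $\Theta$ by \eqref{eq:Theta} with all $Y_t=Y$. Then one can compute in polynomial time a matrix of size $2DT+D$ and depth $D+O(b^3)$ whose permanent is $\Theta_{Z_0,Z_0}$.
\end{cor}

\begin{proof}
Write each block of size $2r$ as a $2r\times r$ matrix times an $r\times2r$ matrix. Direct sums of these factors give $X_t=U_tV_t$ and $Y=U'V'$. Put $U'_t=U'$ for $t>1$ and $V'_t=V'$ for $t<T$. Let $U'_1$ consist of the columns of $\ii_{2D}$ indexed by $Z_0^c$, in increasing order, and let $V'_T$ be its transpose. Interleaving yields block diagonal matrices $B_t$ and $C_t$ with blocks of size at most $b$. By Lemma~\ref{lem:small}, the matrix \eqref{eq:A} has depth $D+O(b^3)$. In \eqref{eq:full} only $Z=W=Z_0$ contributes, and both outer factors are then $1$.
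\end{proof}

\section{Registers and gates based on products of linear forms}

\subsection{Storing a register in a block of half rank}

Give the real polynomials the inner product in which the monomials are orthogonal and $\langle x^\alpha,x^\alpha\rangle=\alpha!$. For homogeneous polynomials of equal degree it is $\langle f,h\rangle=f(\partial)h$. If we identify vectors with linear forms, the product rule gives the standard identity
\begin{equation}\label{eq:gram}
\langle a_1\cdots a_d,\;b_1\cdots b_d\rangle=\per\,(a_i\cdot b_j)_{i,j\in[d]}.
\end{equation}

Fix $k\ge1$. Let $\cS$ be the family of $k$-element subsets of $[2k]$. For $0\le i\le2k$ put $u_i=(1,i,\ldots,i^k)$, and let $M=(u_i\cdot u_j)_{0\le i,j\le 2k}$. This matrix has rank only $k+1$. Nevertheless, its permanental minors lose no information.

\begin{lemma}\label{lem:store}
The matrix $P$ with entries $P_{S,S'}=\per M[S\cup\{0\},S'\cup\{0\}]$, for $S,S'\in\cS$, is invertible.
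\end{lemma}

\begin{proof}
By \eqref{eq:gram}, $P$ is the Gram matrix of the polynomials $f_S=u_0\prod_{i\in S}u_i$. We show that they are linearly independent, using the interpolation argument of Chung and Yao \cite{CY77}. Given $S'\in\cS$, let $z\in\mathbb{R}^{k+1}$ be the coefficient vector of $\prod_{j\in[2k]\setminus S'}(\lambda-j)$. Then $u_i(z)$ is the value of this polynomial at $\lambda=i$, so it vanishes exactly for $i\in[2k]\setminus S'$. Hence $f_S(z)\ne0$ if and only if $S=S'$.
\end{proof}

For example, $k=1$ gives $P=\left(\begin{smallmatrix}3&4\\4&6\end{smallmatrix}\right)$. We also need the matrix
\[
P'_{S,S'}=P_{[2k]\setminus S',\,[2k]\setminus S}.
\]
It is invertible because it is the transpose of $P$ with rows and columns reordered.

\subsection{Realizing an arbitrary gate}

With enough auxiliary rows and columns, the permanental minors of a given order can be prescribed freely. Gadgets of this kind go back to Valiant \cite{Valiant79}, and a general version for perfect matchings appears in \cite{CM16}. We prove the bipartite form that we need.

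\begin{lemma}\label{lem:gadget}
Let $2\le\kappa\le\mu$ and $g\ge2\kappa\binom\mu\kappa^2$. Let $\Gamma$ be any matrix indexed by the $\kappa$-element subsets of $[\mu]$. There is a matrix $H$ indexed by $[\mu]\cup J$, with $g$ auxiliary indices $J$, such that
\[
\per H[S\cup J,S'\cup J]=\Gamma_{S,S'}\qquad\text{whenever }|S|=|S'|=\kappa.
\]
It can be computed in time polynomial in $g$ and the length of $\Gamma$.
\end{lemma}

\begin{proof}
Take commuting variables $x_i$ for the rows and $y_j$ for the columns, subject to $x_i^2=y_j^2=0$. Write $x_S=\prod_{i\in S}x_i$. For every matrix $H$,
\[
\exp\Big(\sum_{i,j}H_{ij}x_iy_j\Big)=\prod_{i,j}(1+H_{ij}x_iy_j)=\sum_{S,S'}\per H[S,S']\,x_Sy_{S'}.
\]
Say that a polynomial has \emph{cost} $g$ if it is the coefficient of $x_Jy_J$ in such an exponential, for a set $J$ of $g$ auxiliary indices. Costs add under multiplication, since we can use disjoint auxiliary indices and add the exponents. Extracting the coefficient of one further pair $x_0y_0$ raises the cost by one. The constant $1$ has every cost, by taking the identity matrix on $J$.

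We claim that $1+c\,x_1\cdots x_\kappa y_1\cdots y_\kappa$ has cost $2\kappa-3$ for every $c$. For $\kappa=2$, put $\xi=-\frac c2x_1+x_2$ and $\eta=y_1+y_2$. Since $(\xi\eta)^3=0$, the coefficient of $x_0y_0$ in $\exp(x_0y_0+\xi y_0+x_0\eta-\xi\eta)$ is
\[
(1+\xi\eta)\exp(-\xi\eta)=1-\tfrac12\xi^2\eta^2=1+c\,x_1x_2y_1y_2.
\]
For $\kappa\ge3$, the desired polynomial is the coefficient of $x_0y_0$ in
\[
(1+x_0y_0)\,(1+c\,x_0x_1y_1y_2)\,(1+x_2\cdots x_\kappa\,y_0y_3\cdots y_\kappa).
\]
By induction its cost is $1+0+1+(2\kappa-5)$, which proves the claim.

Row and column variables can be renamed independently. Therefore $\prod_{S,S'}(1+\Gamma_{S,S'}x_Sy_{S'})$ has cost $g$. Its coefficient of $x_Sy_{S'}$, for $|S|=|S'|=\kappa$, is $\Gamma_{S,S'}$.
\end{proof}

\section{Presentation of the reduction and analysis of its depth and size}

\subsection{From circuits to layers}

Let a circuit with $m\ge1$ gates on $n\ge4$ qubits be given. For a parameter $k\ge1$ to be chosen later, put
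\[
s=\Big\lfloor\log_2\binom{2k}k\Big\rfloor,\qquad \nu=\max\{2,\lceil n/s\rceil\},\qquad g=4k\,2^{8k},\qquad f=g+2k,\qquad Q=PP'.
\]
The reduction has four steps.

\medskip\noindent{\bf Step 1: registers.}
Distribute the qubits over $\nu$ registers of $s$ qubits each, adding idle qubits if necessary. Label $2^s$ members of $\cS$ by the strings in $\{0,1\}^s$, and let $S_0$ carry the zero string. Each register is then a subspace of $\C^\cS$. By swapping qubits between neighboring registers, replace the circuit by $T_0=O(\nu m)$ gates $G_1,\ldots,G_{T_0}$, each acting on two neighboring registers. Extend these gates by zero to $\C^\cS\otimes\C^\cS$.

Put $T=T_0+\nu$. For $a\in[\nu]$, append a gate $G_{T_0+a}$ that applies $(Q^{T-1}P)^{-1}$ to register $a$ and the identity to a neighbor. For $t\in[T]$ define the matrix on two registers
\begin{equation}\label{eq:Gamma}
\Gamma_t=\big(Q^{-(t-1)}\big)^{\otimes2}\;G_t\;\big(Q^{t-1}P\big)^{\otimes2}.
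\end{equation}

\medskip\noindent{\bf Step 2: lanes.}
A \emph{memory lane} is an interval of $2k+2$ indices, consisting of $2k$ data indices, one forward index and one backward index. A \emph{work lane} is an interval of $f$ forward and $f$ backward indices. Line up $\nu$ memory lanes, one for each register. Split them into consecutive groups of $f$ lanes, the last group possibly smaller, and insert a work lane after each group. This defines $[2D]$, and
\begin{equation}\label{eq:D}
D=\nu(k+1)+f\lceil\nu/f\rceil\le\nu(k+2)+f.
\end{equation}
Let $Z_0$ consist of all forward indices and the data indices $S_0$ of each memory lane. It contains half of every lane.

\medskip\noindent{\bf Step 3: blocks.}
All entries that are not specified here are zero. On a memory lane, $Y$ equals $M$, with the backward index in the role of $0$. On a work lane, $Y$ is the identity on the backward indices.

Suppose $G_t$ acts on registers $a$ and $a+1$. Call their two memory lanes, and the work lane that follows the group of $a$, \emph{active} at time $t$. On an inactive memory lane, $X_t$ equals $M$, with the forward index in the role of $0$. On an inactive work lane, $X_t$ is the identity on the forward indices. On the three active lanes, $X_t$ is the direct sum of two matrices:
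\begin{itemize}
\item The first is the matrix $H$ of Lemma~\ref{lem:gadget}, placed on the $4k$ data indices and on $g$ forward indices of the work lane. Here $\mu=4k$, $\kappa=2k$ and $\Gamma=\Gamma_t/(2k+2)!$. We extend $\Gamma$ by zero to sets that do not have $k$ elements in each of the two lanes.
\item The second is the all-ones matrix on the remaining $2k+2$ forward indices.
\end{itemize}

\medskip\noindent{\bf Step 4: layers.}
Apply Corollary~\ref{cor:half} to $X_1,\ldots,X_T$, $Y$ and $Z_0$.

\medskip
The next lemma justifies the last step, and the one after it identifies the output.

\begin{lemma}\label{lem:thin}
The hypotheses of Corollary~\ref{cor:half} hold with $b=O(k^22^{8k})$.
\end{lemma}

\begin{proof}
The matrix $Y$ is thin for the partition into lanes, since $\rank M=k+1$. For $X_t$, merge the group of $a$, the work lane after it, and the next memory lane if there is one. This gives an interval of length at most $(f+1)(2k+2)+2f$ that contains the active lanes. On each inactive lane, $X_t$ has rank half the length of the lane. The active lanes have total length $2(4k+g+2)$, and there $X_t$ has rank at most $(4k+g)+1$.
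\end{proof}

\begin{lemma}\label{lem:correct}
The entry $\Theta_{Z_0,Z_0}$ equals the amplitude of the circuit.
\end{lemma}

\begin{proof}
Expand \eqref{eq:Theta} as a sum over sequences $Z_1,W_1,\ldots,Z_T,W_T$ with $Z_1=W_T=Z_0$, and consider a nonzero term. Every $X_t$ vanishes on backward rows and columns, and $Y$ vanishes on forward rows and columns. Hence every set in the sequence contains all forward indices and no backward index.

Call such a set \emph{balanced} if it has $k$ data indices in each memory lane. Balanced sets correspond to the basis vectors of $(\C^\cS)^{\otimes\nu}$. Suppose $Z_t$ is balanced. Since $X_t$ is a direct sum, $W_t$ has $k$ data indices in each inactive memory lane and $2k$ in the two active ones together. By the choice of $\Gamma$, it has $k$ in each of those. Thus $W_t$ is balanced, and the block structure of $Y$ makes $Z_{t+1}$ balanced as well. We may therefore restrict all transfer matrices to balanced sets.

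Write $\bP,\bP',\bQ$ for the $\nu$-th tensor powers of $P,P',Q$. The restriction of $\cT'(Y)$ is $\bP'$. The restriction of $\cT(X_t)$ acts as $P$ on each inactive register. It acts as $\Gamma_t$ on the active pair, because the all-ones block contributes $(2k+2)!$. By \eqref{eq:Gamma}, it equals $\bQ^{-(t-1)}G_t\bQ^{t-1}\bP$. Since $\bP\bP'=\bQ$, the product \eqref{eq:Theta} telescopes to
\[
G_1\cdots G_T\,\bQ^{T-1}\bP=G_1\cdots G_{T_0}.
\]
The diagonal entry of this matrix at $(S_0,\ldots,S_0)$ is the amplitude.
\end{proof}

\begin{theorem}\label{thm:main}
Given a circuit with $m\ge1$ gates on $n\ge4$ qubits and entries in $\mathbb{Q}(\im)$, one can compute in polynomial time layers $F_1,\ldots,F_L$, possibly singular, such that $\per(F_1\cdots F_L)$ is the amplitude of the circuit. Their size is $N=O(n^2m)$ and their number is
\[
L\le\frac n2+O\Big(\frac{n\log\log n}{\log n}\Big).
\]
\end{theorem}

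\begin{proof}
Take $k=\max\{1,\lfloor(\log_2n)/30\rfloor\}$. Lemmas~\ref{lem:thin} and~\ref{lem:correct} give the required permanent at depth $D+O(b^3)$, and $b^3=O(n^{4/5}\log^6n)$. From $\binom{2k}k\ge4^k/(2k+1)$ we get $s\ge2k-\log_2(2k+1)-1$. Together with \eqref{eq:D} this yields
\[
D\le\Big(\frac ns+2\Big)(k+2)+f\le\frac n2+O\Big(\frac{n\log(k+1)}k\Big).
\]
The size is $2DT+D=O(n^2m)$.

The matrix $P$ has order at most $4^k\le n$, and its entries are integer permanents of order $k+1$, so Ryser's formula computes it in polynomial time. The powers $Q^t$ for $t\le T$ and their inverses have entries of polynomial length. The remaining operations are Lemma~\ref{lem:gadget} and Gaussian elimination, which take polynomial time as well.
\end{proof}

\subsection{The converse and the optimal base}

The opposite reduction is the usual dynamic program for banded matrices \cite{CP16,LM19}, written as a circuit.

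\begin{lemma}\label{lem:converse}
Given a matrix $A$ of bandwidth $w<N$, one can compute in polynomial time a circuit on $2w+2$ qubits with amplitude $\per(A)$.
\end{lemma}

\begin{proof}
Column $j$ is recorded on qubit $j\bmod(2w+1)$, and one more qubit serves as a carrier. For each row $i=1,\ldots,N$, proceed as follows. Flip the carrier to $1$. For every column $j$ with $|i-j|\le w$, apply $\ii+A_{ij}|10\rangle\langle01|$ to the carrier and the qubit of $j$. Project the carrier onto $0$. The effect is to mark exactly one unmarked column $j$, with weight $A_{ij}$.

If $i>w$, now retire column $i-w$ by applying $|1\rangle\langle0|$ to its qubit. This checks that the column is marked and frees the qubit for column $i+w+1$. After the last row, retire the remaining columns. The amplitude is the sum of the weights of all bijections from rows to columns.
\end{proof}

To pass to unitary layers without adding depth, we interpolate along a Cayley path, a device that Movassagh used for random circuits \cite{Movassagh23}. Here the path reaches the given matrix at a non-real value of the parameter.

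\begin{lemma}\label{lem:unitary}
A permanent of size $N$ and depth $L$ can be computed in polynomial time from $N^2L+1$ permanents of the same size and depth whose layers are unitary, with entries in $\mathbb{Q}(\im)$. Likewise, the amplitude of a circuit with $m$ gates can be computed from $4m+1$ amplitudes of unitary circuits on the same qubits.
\end{lemma}

\begin{proof}
Multiplying a layer by a scalar $\lambda$ multiplies the permanent by $\lambda^N$, so we may assume $\|F\|<1$ for each layer $F$. Write
\[
-\im(\ii+F)^{-1}(\ii-F)=K_1+\im K_2
\]
with $K_1$ and $K_2$ Hermitian. Put $K(\tau)=K_1+\tau K_2$ and
\[
F(\tau)=(\ii-\im K(\tau))(\ii+\im K(\tau))^{-1},\qquad \delta_F(\tau)=\det(\ii+\im K(\tau)).
\]
The matrix $F(\tau)$ has the block pattern of $F$. For real $\tau$ it is unitary and $\delta_F(\tau)\ne0$. At $\tau=\im$ we have $\ii+\im K(\im)=2(\ii+F)^{-1}$, so $\delta_F(\im)\ne0$ and $F(\im)=F$.

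The entries of $\delta_F(\tau)F(\tau)$ are polynomials of degree at most $N$. Therefore
\[
\big(\delta_{F_1}(\tau)\cdots\delta_{F_L}(\tau)\big)^N\per\big(F_1(\tau)\cdots F_L(\tau)\big)
\]
is a polynomial of degree at most $N^2L$. Interpolate it from $\tau=0,1,\ldots,N^2L$ and evaluate it at $\im$. For a circuit, apply the same construction to each $4\times4$ gate. The amplitude is linear in each gate, so the degree is at most $4m$.
\end{proof}

\begin{definition}
The \emph{optimal base} of a problem with parameter $p$ is the infimum of all $\beta\ge1$ for which the problem can be solved in time $\beta^p$ times a polynomial in the input length.
\end{definition}

\begin{theorem}\label{thm:bases}
Let $\beta_{\mathrm{q}}\le2$ be the optimal base for computing exactly the amplitude of a unitary circuit over $\mathbb{Q}(\im)$, with the number of qubits as parameter. For each of the following classes over $\mathbb{Q}(\im)$, with parameter $L$, the optimal base for computing the permanent exactly is $\beta_{\mathrm{q}}^2$:
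\begin{enumerate}
\item products of $L$ given unitary layers;
\item products of $L$ given arbitrary layers;
\item invertible matrices that have bandwidth $L$ together with their inverse, as in \cite{Strang11};
\item all matrices of bandwidth $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the four bases by $\beta_1,\ldots,\beta_4$. The inclusions between the classes give $\beta_1\le\beta_2\le\beta_4$ and $\beta_1\le\beta_3\le\beta_4$. By Lemma~\ref{lem:unitary}, $\beta_2\le\beta_1$, and $\beta_{\mathrm{q}}$ is also the optimal base for circuits with arbitrary gates. Lemma~\ref{lem:converse} then gives $\beta_4\le\beta_{\mathrm{q}}^2$. Finally, Theorem~\ref{thm:main} turns an algorithm with base $\beta$ for class 2 into an algorithm for amplitudes with running time $\beta^{n/2+o(n)}$ times a polynomial. Hence $\beta_{\mathrm{q}}^2\le\beta_2$.
\end{proof}

\begin{cor}
If the primal pathwidth SETH holds, the optimal base is $4$ for all four classes.
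\end{cor}

\begin{proof}
Given a CNF formula and a path decomposition of width $p$ of its primal graph, use $p+1$ qubits for the variables in the current bag and one qubit as a flag. Move along the decomposition. When a variable leaves, apply $(|0\rangle+|1\rangle)\langle0|$ to its qubit. When a variable enters, apply $|0\rangle(\langle0|+\langle1|)$ to a free qubit.

The variables of each clause lie together in some bag. There, for each literal of the clause, replace the flag by the disjunction of the flag and the literal. Then apply $|1\rangle\langle0|$ to the flag. The amplitude of this circuit on $p+2$ qubits is the number of satisfying assignments. The hypothesis thus forces $\beta_{\mathrm{q}}=2$.
\end{proof}

The proof allows clauses of any length. With a single bag, it shows that a base below $4$ would also count the solutions of arbitrary CNF formulas on $n$ variables in time $(2-\varepsilon)^n$ times a polynomial. Even the decision version of this is listed as open in \cite{KPSXZ26}.

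\section{Lower bounds for matrix product states and transfer matrices}

The algorithm of \cite{TW12} builds an exact matrix product state for the polynomial
\[
\Phi_A(x_1\cdots x_N)=\prod_{i=1}^N\sum_{j=1}^NA_{ij}x_j.
\]
For a polynomial $h$ in two groups of variables, called left and right, let $\sr(h)$ be the rank of its coefficient matrix. The rows of this matrix are the left monomials and its columns are the right monomials. This Schmidt rank is the smallest possible bond dimension at the cut between the two groups \cite{Vidal03}.

We bound it by deletion and contraction, in the spirit of the dimension formulas for spans of products of linear forms \cite{Berget10}. For a square matrix, the lemma says that the Schmidt rank is at least the number of nonzero terms in the Laplace expansion of the \emph{determinant} along the left columns.

\begin{lemma}\label{lem:laplace}
Let $u_1,\ldots,u_d$ be linear forms in the left variables and $v_1,\ldots,v_d$ linear forms in the right variables. Call $S\subseteq[d]$ \emph{good} if both $(u_i)_{i\in S}$ and $(v_i)_{i\notin S}$ are linearly independent. Then $\sr\big(\prod_i(u_i+v_i)\big)$ is at least the number of good sets.
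\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ both numbers are $1$. Write the product as $h=(u_1+v_1)h'$. If $u_1\ne0$, let $h'_u$ be the restriction of $h'$ to the hyperplane $u_1=0$. The good sets containing $1$ correspond to the good sets of the restricted forms, so there are at most $\sr(h'_u)$ of them. If $u_1=0$, there are none. In the same way, at most $\sr(h'_v)$ good sets avoid $1$ if $v_1\ne0$, and none do if $v_1=0$.

If both forms vanish, there is nothing to prove. If exactly one vanishes, then $\sr(h)=\sr(h')$, and we are done because restriction cannot increase the rank.

Otherwise, change variables within each group so that $u_1$ and $v_1$ are variables. List first the left monomials not divisible by $u_1$ and the right monomials not divisible by $v_1$. The coefficient matrix of $h$ takes the form
\[
\begin{pmatrix}0&E\\E'&*\end{pmatrix}.
\]
Here $E$ is the coefficient matrix of $v_1h'_u$ and $E'$ is that of $u_1h'_v$. Therefore $\sr(h)\ge\rank E+\rank E'=\sr(h'_u)+\sr(h'_v)$.
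\end{proof}

To find many good sets at once we use the following observation. Suppose that some choice of swaps and identities in a brickwork carries the rows $S$ onto the left columns. Replacing the swaps by rotations through $\pi/2$ changes only signs. The product of the two minors that must be nonzero for $S$ to be good is thus a nonzero real analytic function of the blocks, whether these range over $U(2)$ or over $SO(2)$. Both groups are connected. Hence, for almost every choice of blocks, \emph{all} such sets $S$ are good.

\begin{theorem}\label{thm:catalan}
Let $h=\Phi_A(x_1\cdots x_N)$, with left variables $x_1,\ldots,x_c$. If $A$ has depth $L$, then $\sr(h)\le4^L$. If $A$ is a brickwork of depth $L$ with independent Haar random blocks in $U(2)$, and if $L\le c\le N-L$ and $c\equiv L\pmod2$, then with probability one
\[
\sr(h)\ge\frac1{L+2}\binom{2L+2}{L+1}=\Omega\Big(\frac{4^L}{L^{3/2}}\Big).
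\]
\end{theorem}

\begin{proof}
Only the factors from rows $c-L+1,\ldots,c+L$ can involve both groups of variables. Expanding them gives the upper bound.

Renumber these rows as $1,\ldots,2L$, which preserves parity. Mark positions $p_1<\cdots<p_L$ in $[2L]$ with $p_j\ge2j-1$. Adding an unmarked position in front and a marked one at the end identifies these choices with the Dyck words of length $2L+2$. Their number is the stated Catalan number.

Note that $p_j\le L+j$. After $\ell$ layers, place the $j$th mark at
\[
p_j(\ell)=\min\big\{L+j,\ \max\{p_j,\ 2j-1+\ell\}\big\}.
\]
Then $p_j(0)=p_j$ and $p_j(L)=L+j$. If the mark moves in layer $\ell$, it moves from $2j-2+\ell$ to $2j-1+\ell\le L+j$, and this pair is a block of that layer. Its destination is unmarked, because for $j<L$ we have $p_{j+1}(\ell-1)\ge\min\{L+j+1,2j+\ell\}$. The motion is therefore realized by swaps and identities.

It carries the unmarked rows, together with all rows to the left of the window, onto the left columns. The observation above and Lemma~\ref{lem:laplace} finish the proof.
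\end{proof}

A method for the permanent need not store this whole state. It could project onto the outputs early, or look for a more favorable cut. The next quantity accounts for both possibilities.

\begin{definition}
Let $A$ have depth $L$ and size $N\ge8L$. The rows of its \emph{end-to-end matrix} are indexed by pairs $(\alpha,\alpha')$ of subsets of the first $3L$ indices. Its columns are indexed by pairs $(\omega,\omega')$ of subsets of the last $3L$ indices. The entry is the permanent of $A$ with the rows $\alpha\cup\omega$ and the columns $\alpha'\cup\omega'$ deleted.
\end{definition}

These entries are the amplitudes with some modes near the two ends left empty. A product of transfer matrices that reproduces all of them must have, at every step between the two ends, dimension at least the rank of this matrix.

\begin{theorem}\label{thm:long}
The end-to-end matrix always has rank at most $4^L$. For every $L$ there are arbitrarily large $N$ and products of $L$ real orthogonal layers for which its rank is at least $2^{2L-O(L^{1/3})}$, with an absolute implied constant.
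\end{theorem}

\begin{proof}
In a nonzero term of the permanent, the surviving rows among the first $4L$ use all surviving columns among the first $3L$, some subset of the next $2L$, and no others. Summing over this subset writes the end-to-end matrix as a sum of $4^L$ matrices of rank at most one.

For the lower bound we may assume that $L$ is large. Put $r=\lceil L^{1/3}\rceil$ and $D=L-2(4r+2)$. Let $B$ be a brickwork of rotations of size $2D$ and depth $4r+2$. Take $B_t=B$ and $C_t=B^\top$ in \eqref{eq:A}, with $T$ arbitrarily large. Then $A$ is a product of $L$ orthogonal layers. By \eqref{eq:minor}, $\Theta$ is a submatrix of its end-to-end matrix.

Let $u_i$ and $v_i$ be the linear forms, in separate variables, given by the odd and the even entries of row $i$ of $B$. Let row $Z$ of the matrix $\cU$ list the coordinates of $\prod_{i\in Z}u_i$ in the orthonormal basis $x^\alpha/\sqrt{\alpha!}$. Let row $Z$ of $\cV$ list those of $\prod_{i\notin Z}v_i$. By \eqref{eq:gram}, $\cT(X_t)=\cU\cU^\top$ and $\cT'(Y_t)=\cV\cV^\top$. The matrix $R=\cU^\top\cV$ is the coefficient matrix of $\prod_i(u_i+v_i)$ in these bases, and
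\[
\Theta=\cU(RR^\top)^{T-1}\cU^\top=(\cU\Lambda)(\cU\Lambda)^\top,\qquad\Lambda=(RR^\top)^{(T-1)/2}.
\]
The column space of $\Lambda$ is that of $R$. It lies in the column space of $\cU^\top$, on which $\cU$ is injective. Hence $\rank\Theta=\rank R$ for every $T\ge2$.

It remains to count good sets. Consider $S\subseteq[2D]$ with $|S|=D$ and
\[
\big|\,2|S\cap[p]|-p\,\big|\le r\qquad\text{for all }p\in[2D].
\]
Send the $j$th element of $S$ to $2j-1$ and the $j$th element of $S^c$ to $2j$. This permutation has bandwidth $r+1$. Panova \cite{Panova12} proved that a permutation of bandwidth $w$ is a product of at most $2w-1$ permutations of bandwidth $1$. Each of these fits into two consecutive layers of a brickwork, so $4r+2$ layers suffice. For almost every $B$, all these sets $S$ are therefore good.

They correspond to the closed walks of length $2D$ from the middle vertex of a path with $2r+1$ vertices. The largest eigenvalue of this path is $2\cos\frac\pi{2r+2}$, and its unit eigenvector has squared middle entry $1/(r+1)$. Since $2D$ is even, the other eigenvalues contribute nonnegative terms. Lemma~\ref{lem:laplace} now gives
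\[
\rank R\ge\frac1{r+1}\Big(2\cos\frac\pi{2r+2}\Big)^{2D}\ge2^{2L-O(r+L/r^2)}=2^{2L-O(L^{1/3})}.\qedhere
\]
\end{proof}

\section{Conclusions}

To leading order, one layer of a block factorizable matrix is worth two qubits. The factorization halves the rank of the off-diagonal corners of a brickwork, but products of linear forms recover almost the full dimension. As a result, the factorization cannot improve the base beyond what is possible for all banded matrices, and lowering that base is equivalent to lowering the base for exact amplitudes of general quantum circuits.

Our results for unitary layers concern exact computation. Lemma~\ref{lem:unitary} gives no useful bound for approximation or sampling, and it does not apply to real orthogonal layers. Two further questions seem natural. Theorem~\ref{thm:long} stores $2L-O(L^{1/3})$ qubits, whereas Theorem~\ref{thm:main} computes with $2L-O(L\log\log L/\log L)$, and we do not know whether a polynomial time reduction can close this gap. It would also be interesting to find the number of qubits per layer when every mode carries several photons.

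\end{document}
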